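# Trading Sensors for Switching Actions in Dynamic State Estimation of Acyclic Rectifier Circuits

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study how many switching actions are needed to estimate the discrete state of an electric circuit when a limited number of voltage sensors may be added. We use the model of Maillet, Xu, Ozay and Murray, restricted to circuits in which no directed cycle passes through a rectifier. The benchmark is the expected uncertainty reduction that one installed sensor obtains from all $2^c$ configurations of $c$ controllable contactors. With $s$ added sensors, $1\le s\le c/48$, reaching half of this benchmark takes $(2s)^{\Theta(c/s)}$ actions in the worst case over circuits and priors. The greedy strategy attains the upper bound with randomly placed sensors. The lower bound holds for every placement and every strategy, and uses correlated faults. For independent faults we prove a lower bound of $2^{\Omega((c/s)/\log(c/s))}$. Matching exhaustive testing in every state takes $2^{\Theta(c-s)}$ actions, up to polynomial factors. All the hard examples contain cascades of rectifiers.

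## I. INTRODUCTION AND MOTIVATION

Every sensor in an aircraft electric system adds weight and maintenance cost. Maillet, Xu, Ozay and Murray [1] proposed to use few sensors and to recover the missing information by reconfiguring the circuit. Using adaptive submodularity [2], they showed that a greedy strategy obtains, in expectation, a fraction $1-1/e$ of the uncertainty reduction of the best strategy with the same budget. This guarantee does not say how large the budget must be. In their experiments four or five actions did as well as exhaustive testing. They left the trade-offs in the number and location of sensors to future work.

Sensor selection for diagnosis has been studied in [3], [4], and test-point placement in logic circuits in [5]. The greedy approach of [1] is applied to faulty sensors in [6]. Closest to our question is the work of Raghavan and Schach [7], who identify an undirected network of $c$ switches from one lamp with $O(c^2)$ switch operations; see also [8]. Exponential lower bounds are known for other models of circuit identification [9], and [10] treats decision trees for diagnosing switching networks. We are not aware of earlier matching bounds that relate the number of sensors to the number of reconfigurations.

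This paper determines that relation for acyclic circuits, with all three voltage readings and all component faults of [1]. In the worst case over circuits and priors, and for $1\le s\le c/48$, the budget $k$ needed to reach half of the exhaustive benchmark satisfies

$$\log k=\Theta\!\left(\frac{c}{s}\,\log 2s\right).$$

Thus a polynomial budget requires a number of sensors proportional to $c$. No placement rule or strategy improves the worst-case exponent of random placement and greedy switching by more than a constant factor.

The proofs use several known ideas. Testing states against a majority response comes from the theory of extended teaching dimension [11], and hitting long paths with random vertices from [12]. Describing paths by parity is standard for binary matroids [8], and certifying a family by a spanning subset is the closure method [13]. The lower bounds use an adversary argument of the kind given in [14].

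## II. PROBLEM SETUP

### A. General problem description

A circuit consists of buses joined by wires, contactors and rectifiers. Generators and sensors are attached to buses. A set $E$ of $c\ge1$ contactors is controllable. A state $x\in\Omega$ declares every other contactor open or closed, and every generator and rectifier healthy, unhealthy or offline. An action $v\subseteq E$ is the set of controllable contactors that are closed.

A walk is *live* if it uses only wires, closed contactors, and online rectifiers in their forward direction. It may start at an online generator. Its *level* is 2 if it contains an unhealthy generator or rectifier, and 1 otherwise.

The reading $\varphi_x(b,v)$ at bus $b$ is the largest level of a live walk from a generator to $b$, or 0 if there is none. The values $0,1,2$ stand for no voltage, admissible voltage and improper voltage. Readings are nondecreasing in $v$.

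The *zones* are the connected components left when the rectifiers are deleted. The circuit is *acyclic* if its zones can be ordered so that every rectifier leads to a strictly later zone. We assume this throughout. A live walk then visits each zone in a single stretch, so it can be shortened to a simple path with the same rectifiers. Our readings therefore agree with those of [1], which are defined by simple paths.

### B. Mathematical formulation

The circuit has a nonempty set $O$ of installed sensors. The designer knows the circuit and the prior $\mathbb P$ on $\Omega$, and may add $s$ sensors at any buses. Let $\mu(v,x)$ be the vector of all sensor readings.

A strategy chooses $k$ actions adaptively, and $S_k$ is the set of states consistent with its observations. Its expected uncertainty reduction is

$$U=1-\mathbb E\big[\mathbb P[S_k]\big].\tag{1}$$

This is the objective of [1] plus one. It equals the probability that two independent states produce different observations. We omit the initial measurement of [1], which changes the budget by one.

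Let $\mathcal D$ be the set of ordered pairs of states that give different readings at some installed sensor under some action. The brute force strategy tries all $2^c$ actions with the installed sensors only, and achieves

$$B=\mathbb P^{2}[\mathcal D].\tag{2}$$

Here $\mathbb P^j$ denotes the $j$-fold product measure. We ask how large $k$ must be for $U$ to reach a given fraction of $B$.

## III. STRATEGY

This section describes the sensor placement and bounds the number of greedy steps.

### A. Greedy strategy

Designate one terminal of each $e\in E$, and write $\varphi_x(e,v)$ for the reading there. If $e\in v$, both terminals have this reading. We choose a uniformly random $s$-element set $Z\subseteq E$ and add sensors at the designated terminals of its members.

For a distribution $\nu$ on $\Omega$, put

$$g(\nu)=\max_{v\subseteq E}\ \nu^2\{(x,x'):\mu(v,x)\ne\mu(v,x')\}.\tag{3}$$

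At each step the greedy strategy of [1] takes an action attaining this maximum for the current posterior (see Appendix A).

### B. Worst-case performance guarantees

A *marked sequence* is a list $e_1,\dots,e_m$ of distinct members of $E$, each marked $+$ or $-$. We add a position $0$ marked $+$ and a position $m+1$ marked $-$. These two positions are *visible*, as is every position $i$ with $e_i\in Z$.

Let $\mathcal W$ be a nonempty family of subsets of $E$ that is closed under taking subsets. The sequence is *bridged* if it has visible positions $i<j$, marked $+$ and $-$ respectively, with $\{e_{i+1},\dots,e_{j-1}\}\in\mathcal W$.

**Proposition 1:** Let $w$ be a positive integer, and let $\mathcal W$ consist of all sets of size at most $2w$. A fixed marked sequence fails to be bridged with probability at most $2e^{-sw/(2c)}$ over $Z$.

*Proof:* Declare all positions below $0$ visible and marked $+$. Declare all positions above $m+1$ visible and marked $-$. Cut the integers into blocks of length $w$, and take the last block in which at least half of the marks are $+$. More than half of the marks in the next block are $-$.

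A random $s$-set misses $t$ given contactors with probability at most $(1-s/c)^t$. Hence, except with probability $2e^{-sw/(2c)}$, the first block has a visible $+$ position $i$ and the second has a visible $-$ position $j$. The positions $\max(i,0)$ and $\min(j,m+1)$ bridge the sequence. ∎

The next proposition is the main step. It shows that if many pairs are distinguishable, and short gaps between sensors suffice to witness this, then a single action is informative.

**Proposition 2:** One can assign a marked sequence to every triple $(x,x',z)$ of states with $(x,x')\in\mathcal D$, depending only on the circuit and $O$, so that the following holds. For any $Z\subseteq E$ and any $\mathcal W$, let $\mathcal F$ be the set of these triples whose sequence is not bridged. Then every distribution $\nu$ on $\Omega$ satisfies

$$\nu^2[\mathcal D]\le K\,g(\nu)+\nu^3[\mathcal F],\qquad K=A_0|O|c^5|\mathcal W|,\tag{4}$$

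where $A_0$ is an absolute constant.

*Proof:* See Appendix B. ∎

**Theorem 1:** There is an absolute constant $A$ with the following property. Take any acyclic circuit, any prior, $1\le s\le c$ and $0<\delta<1$. With probability at least $1/2$ over $Z$, the greedy strategy achieves $U\ge(1-\delta)B$ for every budget

$$k\ge |O|\,(2s)^{A(c/s)\ln(2/\delta)}.\tag{5}$$

*Proof:* Let $w=\lceil(2c/s)\ln(72/\delta^2)\rceil$, and take $\mathcal W$ as in Proposition 1. The sequences in Proposition 2 do not depend on $Z$, so the mean of $\mathbb P^3[\mathcal F]$ over $Z$ is at most $\delta^2B/36$. By Markov's inequality, with probability at least $1/2$,

$$\mathbb P^3[\mathcal F]\le\delta^2B/18.\tag{6}$$

Fix such a $Z$ and let $k\ge3K/\delta$. We may assume $U<B$. The possible final sets $S_k$ partition $\Omega$ into cells $C$, and we ignore cells of probability zero. Pairs in different cells contribute to $U$, so

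$$B-U\le\sum_C\mathbb P^2[\mathcal D\cap(C\times C)].\tag{7}$$

Call a cell small if $\mathbb P[C]<\delta/6$. Since $U=\sum_C\mathbb P[C](1-\mathbb P[C])$, the small cells have total probability at most $2U$. They contribute at most $(\delta/6)\cdot2U\le\delta B/3$ to (7).

To every other cell apply (4) with $\nu_C=\mathbb P[\,\cdot\mid C]$, and multiply by $\mathbb P[C]^2$. By Lemma 2 of Appendix A and (6), these cells contribute at most

$$K\sum_C\mathbb P[C]^2g(\nu_C)+\frac6\delta\,\mathbb P^3[\mathcal F]\le\frac{KU}{k}+\frac{\delta B}{3}\le\frac{2\delta B}{3}.$$

Thus $B-U\le\delta B$.

It remains to bound $3K/\delta$. If $2w\le c$, then $|\mathcal W|\le(ec/2w)^{2w}\le(2s)^{2w}$. Otherwise $|\mathcal W|=2^c\le(2s)^{2w}$. Also $c\le(2s)^{c/s}$ and $w=O((c/s)\ln(2/\delta))$. Hence (5) implies $k\ge3K/\delta$ when $A$ is large enough. ∎

## IV. IMPLEMENTATION

### A. Implementation details

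Algorithm 1 collects the steps. The placement uses neither the prior nor the wiring. The sets $\mathcal W$ and the marked sequences occur only in the analysis. Our bounds count physical actions; as in [1], computing a greedy action may take exponential time.

**Algorithm 1** Random placement and greedy switching

1. Choose $Z\subseteq E$ uniformly among the $s$-element sets, and add its sensors.
2. Set $\nu=\mathbb P$.
3. Repeat $k$ times: perform an action attaining (3), read the sensors, and condition $\nu$ on the readings.
4. Return $\nu$ and the set $S_k$ of consistent states.

### B. Matching brute force in every state

A strategy is *exact* if, for every true state $x_0$, its final set $S_k$ contains no state $x$ with $(x_0,x)\in\mathcal D$.

**Theorem 2:** For any acyclic circuit and any $s$-element set $Z\subseteq E$, there is an exact strategy with at most $2^{c-s}\,\mathrm{poly}(c,|O|)$ actions.

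*Proof:* Apply Proposition 2 with the added sensors counted as installed, and with $\mathcal W$ the family of all subsets of $E\setminus Z$. Every marked sequence has two consecutive visible positions marked $+$ and $-$. Thus $\mathcal F=\emptyset$ and $K=2^{c-s}\,\mathrm{poly}(c,|O|)$.

Call $v\mapsto\mu(v,x)$ the *table* of $x$. Consider walks that are live under the action $\emptyset$, start at a generator or a terminal of $E$, and end at a terminal of $E$ or a sensor. The table is determined by the highest level of such a walk for each start and end, with all generators treated as one start. So there are at most $3^{(2c+1)(2c+|O|)}$ tables.

While at least two tables remain consistent, let $\nu$ be uniform on one representative of each. Then $\nu^2[\mathcal D]\ge1/2$, and (4) gives $g(\nu)\ge1/(2K)$. Each outcome of a maximizing action leaves at most a fraction $\sqrt{1-g(\nu)}\le1-1/(4K)$ of the tables. After $O(Kc(c+|O|))$ such actions, only one table remains. ∎

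## V. EXAMPLES

The following circuits show how far Theorems 1 and 2 can be improved. Each is acyclic and has one generator, which is always healthy, and one installed sensor $o$. We pad with isolated contactors to reach exactly $c$. Added sensors may be placed at any buses. We treat deterministic placements and strategies; the bounds on $U$ extend to randomized ones by averaging.

**Lemma 1:** Fix a placement, a strategy and a reference state $x_*$. Suppose that, with probability at least $1-\theta$, the true state agrees with $x_*$ on all actions that the strategy takes in state $x_*$. Then $U\le2\theta$.

*Proof:* By induction on the steps, all such states produce the observations of $x_*$. Two independent states are both of this kind with probability at least $1-2\theta$. ∎

### A. A layered circuit

**Theorem 3:** Let $s\ge1$, $0<\delta<1$, $q=\lceil6s/\delta\rceil$ and $d=\lfloor c/q\rfloor\ge1$. There are an acyclic circuit with $c$ controllable contactors and one installed sensor, and a prior, with $B\ge5/6$, such that every placement of $s$ sensors and every strategy with $k\le q^{d-1}$ give $U<\delta B$.

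*Proof:* Arrange $qd$ contactors in $d$ layers of $q$. Each has its own input bus and output bus. Install a rectifier

- from the generator bus to every input of layer 1;
- from every output of layer $i$ to every input of layer $i+1$;
- from every output of layer $d$ to $o$.

A *route* $y$ selects one contactor in each layer. In state $x_y$, the rectifiers along $y$ are healthy and all others are unhealthy. The prior is uniform on these $q^d$ states. In the reference state $x_*$, all rectifiers are unhealthy. No rectifier is offline, so the same walks are live in all of these states.

The live paths to $o$ are the routes whose contactors are all closed. Hence $o$ reads differently in $x_y$ and $x_*$ exactly when the closed contactors in the layers are those of $y$ and no others. In particular, brute force distinguishes all routes, and $B=1-q^{-d}\ge5/6$.

Now consider a bus of a contactor outside $y$. Every live walk from the generator to it contains an unhealthy rectifier, so it reads the same in $x_y$ and $x_*$. The generator bus also reads the same in both.

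A given contactor lies on $y$ with probability $1/q$. So Lemma 1 applies with $\theta=s/q+k/q^d$, and

$$U\le2(s+1)/q\le2\delta/3<\delta B.\qquad∎$$

Let $k^*(c,s)$ be the least budget with the following property: every acyclic circuit with $c$ controllable contactors and one installed sensor, under every prior, admits a placement of $s$ sensors and a strategy with $U\ge B/2$.

**Corollary 1:** For $1\le s\le c/48$,

$$k^*(c,s)=(2s)^{\Theta(c/s)}.$$

*Proof:* Take $\delta=1/2$ in Theorems 1 and 3. In the latter, $q=12s$ and $d-1\ge c/(24s)$. ∎

### B. A sparse circuit with independent faults

The prior in Theorem 3 correlates the faults, and the circuit is densely wired. Both features can be removed at the cost of logarithmic factors in the exponent.

**Theorem 4:** Let $s,d\ge1$, $0<\delta<1$, $q=\lceil12s/\delta\rceil$, $b=\lceil\log_2(2d)\rceil$ and $c\ge qdb$. There is an acyclic circuit with $c$ controllable contactors, at most $3c$ rectifiers, one installed sensor and independent faults, with $B\ge3/8$, such that every placement of $s$ sensors and every strategy with $k\le2^d$ give $U<\delta B$.

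*Proof:* Connect $q$ chains in parallel from the generator bus to $o$. Each chain consists of an entry rectifier, $d$ stages in series, and an exit rectifier. A stage has $b$ parallel branches, each a rectifier followed by a controllable contactor.

Entry rectifiers are healthy with probability $1/q$ and branch rectifiers with probability $1/2$, all independently. Otherwise they are unhealthy. Exit rectifiers are always healthy. In the reference state $x_*$, all entry and branch rectifiers are unhealthy. Again, which walks are live does not depend on the state.

A given chain contains a completely healthy path with probability

$$\rho=q^{-1}(1-2^{-b})^d\in[1/(2q),\,1/q].$$

A state agrees with $x_*$ at $o$ under all actions exactly when no chain contains such a path. This event has probability $p=(1-\rho)^q\in[1/4,e^{-1/2}]$. Hence $B\ge2p(1-p)\ge3/8$.

A sensor inside a chain can differ from its reading in $x_*$ only if that chain's entry rectifier is healthy. This has probability $1/q$. Next fix an action that energizes $o$, and fix one live path to $o$. The reading at $o$ differs from that in $x_*$ only if this path is completely healthy, which has probability $2^{-d}/q$.

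Lemma 1 now gives $U\le2(s+k2^{-d})/q\le\delta/3<\delta B$. ∎

For $\delta=1/2$ and $s\le c/48$, the largest admissible $d$ is $\Omega((c/s)/\log(c/s))$. This is the bound stated in the abstract.

### C. A circuit that defeats exact estimation

**Theorem 5:** Let $0\le s\le c-3$. There is an acyclic circuit with $c$ controllable contactors and one installed sensor in which, for every placement of $s$ sensors, every exact strategy needs at least $3^{\lfloor(c-s)/3\rfloor}$ actions in some state.

*Proof:* Number the contactors and give each its own input bus and output bus. Install a rectifier from the generator bus to every input, from every output to $o$, and from output $i$ to input $j$ whenever $i<j$. Let $\Omega$ contain all valuations of the rectifiers.

Any placement leaves at least $c-s$ contactors with no sensor on either terminal. Put $d=\lfloor(c-s)/3\rfloor$, and group $3d$ of these contactors, in order, into layers of three. Keep online exactly the rectifiers of the layered circuit of Theorem 3 with $q=3$, and define $x_*$ and $x_y$ as there.

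The buses of all other contactors have no voltage in these states. So only $o$ can distinguish $x_y$ from $x_*$, and each action does this for at most one route $y$. All $3^d$ pairs $(x_*,x_y)$ belong to $\mathcal D$. An exact strategy therefore takes at least $3^d$ actions in state $x_*$. ∎

All states in this proof have positive probability under the uniform prior on $\Omega$, for which the faults are independent.

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

For acyclic circuits and arbitrary priors, we determined up to a constant in the exponent how added sensors reduce the worst-case switching budget. Random placement with the greedy strategy of [1] attains the optimal rate $(2s)^{\Theta(c/s)}$. Exact estimation benefits much less: it can still need exponentially many actions when half of the contactors carry sensors.

Under independent faults our upper and lower exponents differ by a factor $O(\log(2s)\log(c/s))$, and we have not closed this gap. The lower bounds rely on cascades of rectifiers, so they do not apply to circuits with a single conversion stage. The upper bounds use acyclicity, and we do not know whether they hold without it.

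## APPENDIX

### A. Background results in submodularity

Let $C$ be the current set of consistent states, and let $\tau_y$ be the prior probability of the states in $C$ that give outcome $y$ under action $v$. By [1, Eq. (19) and Lemma 1], the expected one-step gain is

$$\Delta(v\mid C)=\sum_y\tau_y-\frac{\sum_y\tau_y^2}{\sum_y\tau_y},$$

and it is nondecreasing in each $\tau_y$. Its maximum over $v$ is $\mathbb P[C]\,g(\nu_C)$, where $\nu_C=\mathbb P[\,\cdot\mid C]$.

**Lemma 2:** The cells $C$ left by $k$ greedy steps satisfy $\sum_C\mathbb P[C]^2g(\nu_C)\le U/k$.

*Proof:* The set of consistent states only shrinks, so the maximal gain is nonincreasing along every run. The value $U$ is the sum of the $k$ expected gains. Each is at least the expected maximal gain at the final cell, which is the stated sum. ∎

### B. Proof of Proposition 2

We first define the marked sequences and prove two lemmas.

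**The sequence of a triple.** Call an action $Q$ *minimal for $(o,\lambda)$* in state $x$ if $\varphi_x(o,Q)\ge\lambda$ and $\varphi_x(o,Q\setminus\{e\})<\lambda$ for all $e\in Q$. Every live walk of level at least $\lambda$ from a generator to $o$ under $Q$ then uses all of $Q$.

For each $(x,x')\in\mathcal D$, fix $o\in O$ and an action $u$ with $\varphi_x(o,u)\ne\varphi_{x'}(o,u)$. Given a third state $z$, put $\lambda=\varphi_z(o,u)$. Let $y$ be the first of $x,x'$ with $\varphi_y(o,u)\ne\lambda$.

*Case I: $\varphi_y(o,u)>\lambda$.* Fix a simple path from a generator to $o$ that is live in $y$ under $u$ and has level $\varphi_y(o,u)$. Let $e_1,\dots,e_m$ be its controllable contactors in order. Let $\lambda_i$ be the level of the portion up to $e_i$, and $\lambda_{m+1}$ the level of the whole path. Mark $e_i$ with $+$ if $\varphi_z(e_i,u)\ge\lambda_i$, and with $-$ otherwise.

*Case II: $\varphi_y(o,u)<\lambda$.* *Thin* $u$ as follows: go through its contactors in a fixed order, and open each one if the reading at $o$ in state $z$ stays at least $\lambda$. The result $Q$ is minimal for $(o,\lambda)$ in $z$. If $\lambda=1$, assign the empty sequence. If $\lambda=2$, list $Q$ along a live simple path of level 2 from a generator to $o$ in $z$. Mark $e_i$ with $+$ if $\varphi_z(e_i,Q)=1$, and with $-$ if it is 2.

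None of these choices involves $Z$, $\mathcal W$ or $\nu$.

**Links.** In a given state, merge buses joined by wires or by closed uncontrollable contactors. The *ends* of a set $\sigma\subseteq E$ are the merged buses that have odd degree in $\sigma$. If $\sigma$ has exactly two ends, it contains a path between them.

A *link* is a tuple $(\sigma,T,\sigma',\ell)$ with $T\subseteq E$ and $\ell\in\{1,2\}$. Here $\sigma$ is a subset of $E$ or the symbol $\mathrm{gen}$, and $\sigma'$ is a subset of $E$ or a sensor in $O$. The link *holds* in a state if both of the following are true:

- each of $\sigma,\sigma'$ that is a set has exactly two ends;
- under action $T$, there is a live walk of level at least $\ell$ from an end of $\sigma$ to an end of $\sigma'$.

If $\sigma=\mathrm{gen}$, the walk starts at a generator instead. If $\sigma'$ is a sensor, the walk finishes there.

Two links have the same *type* if they differ only in the values of those of $\sigma,\sigma'$ that are sets.

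**Lemma 3:** Every family of links of one type has a subfamily of at most $(2c+1)^4$ links such that, in any state where the subfamily holds, the whole family holds.

*Proof:* Represent a link by the indicator vectors of $\sigma$ and $\sigma'$ over $\mathbb F_2$, using at most $2c$ coordinates. Fix a state. The indicator vectors $a,a'$ of the ends are linear functions of these coordinates.

The vector $a$ has weight at most two exactly when all products of three distinct entries vanish, and likewise for $a'$. Among pairs $(a,a')$ of such vectors, whether the link holds is a function of $(a,a')$. By Möbius inversion, any function on these pairs is a polynomial of degree at most two in $a$ and at most two in $a'$. Hence the links of this type that hold in the state are the common zeros of polynomials of degree at most four.

Map each link to the vector of its multilinear monomials of degree at most four. This vector has at most $(2c+1)^4$ entries and does not depend on the state. Choose a subfamily whose vectors form a basis for the span of the whole family. Any polynomial of degree at most four that vanishes on the subfamily vanishes on the family. ∎

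For an action $Q$ and a sensor $o$, let $Q_1,\dots,Q_r$ be the nonempty intersections of $Q$ with the zones, in order. We call these the *parts* of $Q$. Put $Q_0=\mathrm{gen}$ and $Q_{r+1}=o$. For $i<j$ define

$$T_{ij}=Q_{i+1}\cup\dots\cup Q_{j-1},\qquad L^\ell_{ij}=(Q_i,T_{ij},Q_j,\ell).$$

**Lemma 4:** The following statements are true in every state, with readings taken under $Q$.

(a) If $Q$ is minimal for $(o,\lambda)$ with $\lambda\in\{1,2\}$, then all links $L^1_{i,i+1}$ hold, and the contactors in each part have a common reading.

(b) Suppose $Q$ is minimal for $(o,2)$ and $i<j$. If $Q_i$ reads 1 or $i=0$, and $Q_j$ reads 2 or $j=r+1$, then $L^2_{ij}$ holds.

(c) If all links $L^1_{i,i+1}$ hold, then $o$ reads at least 1. If some $L^2_{ij}$ also holds, then $o$ reads 2.

*Proof:* (a) Take any live simple path of level at least $\lambda$ from a generator to $o$. It uses all of $Q$. In the merged graph, $Q_i$ contains a simple path between the first and last buses visited in its zone. By minimality, $Q_i$ equals that path. So $Q_i$ is connected, and its ends are those two buses. The stretches between consecutive parts, and the first and last stretches, use no controllable contactor. They give the required links.

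(b) If $j=r+1$, take any live simple path of level 2 from a generator to $o$. Otherwise take a live walk of level 2 from a generator to $Q_j$. Continue it through $Q_j$ and along the path from (a) to $o$, then shorten it to a simple path with the same rectifiers. This path has level 2 on reaching the zone of $Q_j$.

In both cases the path uses all of $Q$, and the argument of (a) applies to it. If $i=0$, its initial stretch proves $L^2_{0j}$. If $i>0$, the path has level 1 on leaving the zone of $Q_i$, because $Q_i$ reads 1. So it contains an unhealthy rectifier between $Q_i$ and $Q_j$. That stretch uses only the controllable contactors in $T_{ij}$, and proves $L^2_{ij}$.

(c) Closing $Q$ connects the two ends of every part. By induction along the links $L^1_{i,i+1}$, all these ends are energized, and so is $o$. A link $L^2_{ij}$ brings reading 2 to $o$ or to an end of $Q_j$. The remaining links carry it to $o$. ∎

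We now prove (4). Fix $Z$, $\mathcal W$ and $\nu$, and write $g=g(\nu)$.

**The majority table.** Let $h(v)$ be a most probable value of $\mu(v,\cdot)$ under $\nu$, and let $h_b(v)$ be its entry at sensor $b$. The table $h$ need not belong to any state. Any probability vector satisfies $1-\max_i p_i\le1-\sum_i p_i^2$. Therefore

$$\nu\{x:\mu(v,x)\ne h(v)\}\le g\quad\text{for every action }v.\tag{8}$$

We build a set $\mathcal T$ of test actions from $h$ in two steps.

**Tests for rules.** A *rule* is a tuple $(a,\alpha,T,b,\beta)$ with $a\in Z\cup\{\mathrm{gen}\}$, $b\in Z\cup O$, $T\in\mathcal W$ and $\alpha,\beta\in\{1,2\}$. A table *violates* the rule at action $v$ if:

- $v$ contains $T$ and whichever of $a,b$ are contactors;
- the reading at $a$ is at least $\alpha$, or $a=\mathrm{gen}$;
- the reading at $b$ is less than $\beta$.

For each rule that $h$ violates, put one violating action in $\mathcal T$. This adds at most $4(c+1)(c+|O|)|\mathcal W|$ actions.

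**Tests for links.** For $o\in O$ and $\lambda\in\{1,2\}$, call $Q$ an $(o,\lambda)$-*core* if $h_o(Q)\ge\lambda$ and $h_o(Q\setminus\{e\})<\lambda$ for all $e\in Q$. Its *claims* are all the links $L^1_{i,i+1}$. When $\lambda=2$, they also include every $L^2_{ij}$ such that:

- $T_{ij}\in\mathcal W$;
- $i=0$, or $h_e(Q)=1$ for some $e\in Q_i\cap Z$;
- $j=r+1$, or $h_e(Q)=2$ for some $e\in Q_j\cap Z$.

By Lemma 4(a) and (b), the claims of $Q$ hold in any state that agrees with $h$ on $Q$ and on all the actions $Q\setminus\{e\}$.

Group the claims of all cores by type. There are at most $4(|O|+1)|\mathcal W|$ types. For each type choose a subfamily as in Lemma 3. For each chosen claim, take one core $Q$ making that claim, and add $Q$ and all $Q\setminus\{e\}$ to $\mathcal T$. Altogether,

$$|\mathcal T|=O(|O|c^5|\mathcal W|).\tag{9}$$

Call a state *typical* if it agrees with $h$ on $\mathcal T$. Every claim of every core holds in every typical state. By (8), the states that are not typical have probability at most $|\mathcal T|g$.

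**The third state.** Given $(x,x')\in\mathcal D$ and its chosen $o$ and $u$, thin $u$ using $h_o$ in place of $\varphi_z(o,\cdot)$, with threshold $h_o(u)$. Let $Q$ be the result.

Call $z$ *faithful* to the pair if it agrees with $h$ on $u$, on all actions examined during this thinning, and on all $Q\setminus\{e\}$. These are at most $2c+1$ actions, they include $Q$, and they do not depend on $z$. So $z$ fails to be faithful with probability at most $(2c+1)g$.

We claim that if $x$ and $x'$ are typical and $z$ is faithful, then the sequence of $(x,x',z)$ is not bridged. Suppose instead that positions $i<j$ bridge it. Recall that $y$ is one of $x,x'$, so it is typical.

*Case I.* Consider the rule

$$(e_i,\lambda_i,\{e_{i+1},\dots,e_{j-1}\},e_j,\lambda_j),$$

where $e_0=\mathrm{gen}$, $\lambda_0=1$ and $e_{m+1}=o$. The marks show that $z$ violates it at $u$. Since $z$ is faithful, so does $h$. Hence $h$ violates it at some $v\in\mathcal T$, and the typical state $y$ also violates it at $v$.

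However, the stretch of the chosen path from $e_i$ to $e_j$ is live in $y$ under $v$. If $i=0$, this stretch starts at a generator and has level $\lambda_j$. If $i>0$, it extends a live walk of level at least $\lambda_i$, and it contains an unhealthy rectifier whenever $\lambda_j>\lambda_i$. Either way, $e_j$ reads at least $\lambda_j$ in $y$. This is a contradiction.

*Case II.* Since $z$ is faithful, thinning with $z$ and with $h$ gives the same action $Q$, and $Q$ is an $(o,\lambda)$-core. All its claims hold in $y$.

If $\lambda=2$, the bridging positions lie in different members of $Q_0,\dots,Q_{r+1}$, by Lemma 4(a). The parts strictly between them are contained in $\{e_{i+1},\dots,e_{j-1}\}$, so their union is in $\mathcal W$. As $h$ and $z$ agree on $Q$, the claims of $Q$ include a link of level 2.

For either value of $\lambda$, Lemma 4(c) gives $\varphi_y(o,Q)\ge\lambda$. Since $Q\subseteq u$, this contradicts $\varphi_y(o,u)<\lambda$.

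The claim is proved. Every triple with $(x,x')\in\mathcal D$ therefore lies in $\mathcal F$, or has $x$ or $x'$ not typical, or has $z$ not faithful. It follows that

$$\nu^2[\mathcal D]\le\nu^3[\mathcal F]+(2|\mathcal T|+2c+1)\,g.$$

Together with (9), this proves (4). ∎

## REFERENCES

[1] Q. Maillet, H. Xu, N. Ozay, and R. M. Murray. Dynamic state estimation in distributed aircraft electric control systems via adaptive submodularity. In *Proc. IEEE Conference on Decision and Control*, 2013.

[2] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

[3] R. Debouk, S. Lafortune, and D. Teneketzis. On an optimization problem in sensor selection. *Discrete Event Dynamic Systems*, 12(4):417–445, 2002.

[4] M. Krysander and E. Frisk. Sensor placement for fault diagnosis. *IEEE Transactions on Systems, Man, and Cybernetics, Part A*, 38, 2008.

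[5] J. P. Hayes and A. D. Friedman. Test point placement to simplify fault detection. *IEEE Transactions on Computers*, C-23, 1974.

[6] S. Z. Yong, L. Gao, and N. Ozay. Weak adaptive submodularity and group-based active diagnosis with applications to state estimation with persistent sensor faults. arXiv:1701.06731, 2017.

[7] V. Raghavan and S. R. Schach. Learning switch configurations. In *Proc. Workshop on Computational Learning Theory*, 1990.

[8] C. R. Coullard and L. Hellerstein. Independence and port oracles for matroids, with an application to computational learning theory. *Combinatorica*, 16, 1996.

[9] D. Angluin, J. Aspnes, J. Chen, and Y. Wu. Learning a circuit by injecting values. Technical Report YALEU/DCS/TR-1341, Yale University, 2005.

[10] M. Busbait, M. Moshkov, A. Moshkova, and V. Shevtchenko. *Decision Trees for Fault Diagnosis in Circuits and Switching Networks*. Springer, 2023.

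[11] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proc. Conference on Computational Learning Theory*, 1995.

[12] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20, 1991.

[13] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning integer lattices. *SIAM Journal on Computing*, 21, 1992.

[14] D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.
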